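# CONVERGENCE OF GENERALIZED PROGRAMMING WITH SAMPLING: A PROOF BY CANCELLING THE PRICES

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Gaivoronski and Nazareth showed that generalized linear programming solves a stochastic program with complete recourse and bounded variables, even when objective values are estimated and subproblems are solved approximately. Their theorem needs an interiority condition, estimation errors that vanish almost surely, and subproblem errors that vanish along a subsequence.

This paper gives a short proof. Two inequalities supplied by the algorithm are added, at a test point chosen so that the dual prices cancel. The other tools are convexity and the pigeonhole principle. The argument also weakens the interiority condition and covers convex inequality constraints under Slater's condition.

## CONTENTS

1. Introduction
2. The Algorithm and Its Convergence
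3. Extension

References

## 1. INTRODUCTION

Wolfe's generalized programming method (Dantzig [3, Ch. 24]) solves a convex program through linear programs built on a growing set of grid points. Gaivoronski and Nazareth [5] proved that it still converges when the costs of these points are sampled. Gaivoronski, Messina and Sciomachen [4] later studied implementations of this approach. The problem is

$$\text{minimize } F(x)=\langle c,x\rangle+Q(x)\quad\text{over } X=\{x\in S: Ax=b\}, \tag{1.1}$$

where $A$ is an $m_1\times n_1$ matrix, $S=\{x: l\le x\le u\}$ is a bounded box, and $Q(x)=E_w[Q(x,w)]$. Here $Q(x,w)$ is the value of a second-stage linear program with right-hand side $h(w)-T(w)x$. As in [5], this program always has a solution and the expectation is finite.

We use only the standard fact that $F$ is convex and continuous on $S$. (Each $Q(\cdot,w)$ is a maximum of finitely many affine functions on $S$. By convexity, $|Q(\cdot,w)|$ is at most three times its largest value at the vertices and centre of $S$, so dominated convergence applies.)

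The convergence proofs known to us work with limits of the prices produced by the master program. This is the route taken for exact costs by Dantzig [3] and by Magnanti, Shapiro and Wagner [7]; see also Shapiro [8], and Bertsekas and Yu [1] for a general primal–dual framework. The proof in [5] adapts it to estimated costs. It bounds the prices, extracts a convergent subsequence, and compares the Lagrangian dual function with its polyhedral models through a Lipschitz estimate. It then returns to (1.1) by strong duality for convex programs.

The proof below needs none of these steps. It rests on two observations.

a) Among infinitely many well-solved subproblems, two return nearly the same column.

b) When the later column is generated, the earlier one is already in the master. Add its reduced-cost inequality to the inequality expressing near-optimality of the later one. The prices cancel if the test point in the second inequality misses $Ax=b$ by exactly the difference between the two columns. Such a point exists close to an optimal solution.

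Comparing two nearby iterates is a classical device in cutting plane theory (Cheney and Goldstein [2], Kelley [6]), and moving slightly towards an interior point is equally standard. The closing step, which passes from one good master to all later ones, corresponds to the end of the proof in [5]. The contribution here is the cancellation in b), which we have not seen used for this method.

Section 2 states the algorithm, proves Theorem 1 of [5], and discusses its assumptions. Section 3 treats inequality constraints.

## 2. THE ALGORITHM AND ITS CONVERGENCE

We recall the algorithm of [5]. At iteration $k$, the number $Q_k^j$ estimates $Q(x^j)$, and we write $F_k^j=\langle c,x^j\rangle+Q_k^j$.

**Step 1 (Initialize).** Choose $x^1,\dots,x^{k_0}\in S$ with $b\in\operatorname{co}\{Ax^1,\dots,Ax^{k_0}\}$. Set $k=k_0$.

**Step 2 (Estimate).** Compute fresh estimates $Q_k^j$ for $j$ in a set $N_k\subset\{1,\dots,k\}$ containing every index not yet estimated. For the other indices keep $Q_k^j=Q_{k-1}^j$. Fresh estimates are required to be consistent:

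$$\max_{j\in N_k}|Q_k^j-Q(x^j)|\to0\quad a.s. \tag{2.1}$$

Consistency is part of Step 2 in [5], where its probabilistic sense is left open. The reading (2.1) is discussed after the proof.

**Step 3 (Master).** Solve

$$z_k=\min\Big\{\sum_{j\le k}\lambda_jF_k^j:\ \sum_{j\le k}\lambda_jAx^j=b,\ \sum_{j\le k}\lambda_j=1,\ \lambda\ge0\Big\}.$$

Let $\lambda^k$ and $(\pi^k,v^k)$ be optimal primal and dual solutions. Put $\Lambda^k=\{j:\lambda_j^k>0\}$ and $\bar x^k=\sum_j\lambda_j^kx^j\in X$. Dual optimality means that $\langle\pi^k,Ax^j\rangle+v^k\le F_k^j$ and $z_k=\langle\pi^k,b\rangle+v^k$. Thus

$$z_k\le F_k^j+\langle\pi^k,\,b-Ax^j\rangle\qquad\text{for all } j\le k. \tag{2.2}$$

Steps 2 and 3 may be repeated within an iteration. In that case $N_k$ contains all indices estimated during the iteration, and the other symbols denote final values.

**Step 4 (New grid point).** Choose $x^{k+1}\in S$ as an approximate minimizer of $F(x)-\langle\pi^k,Ax\rangle$ over $S$. Let $\delta_k\ge0$ be the amount by which its value exceeds the minimum. Thus

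$$F(x^{k+1})\le F(y)+\langle\pi^k,\,Ax^{k+1}-Ay\rangle+\delta_k\qquad\text{for all } y\in S. \tag{2.3}$$

**Step 5 (Iterate).** Increase $k$ by one and return to Step 2.

**Theorem 1.** *Let $F$ be convex and continuous on $S$, and run Steps 1–5, including the requirement (2.1). Assume:*

1. *$b\in\operatorname{int}A(S)$. This holds in particular under the assumption $b\in\operatorname{int}\operatorname{co}\{Ax^1,\dots,Ax^{k_0}\}$ of [5].*
2. *$\max_{j\in\Lambda^k\cup\{k\}}|Q_k^j-Q(x^j)|\to0$ a.s.*
3. *$\liminf_{k\to\infty}\delta_k=0$ a.s.*

*Then, almost surely, $F(\bar x^k)\to\min_XF$ and every accumulation point of $(\bar x^k)$ solves (1.1).*

**Proof.** Fix an outcome for which (2.1) and assumptions 1–3 hold. Let $x^*$ solve (1.1), and put $F^*=F(x^*)$ and $M=\max_SF-F^*$. Choose $\rho>0$ so that $A(S)$ contains the closed ball of radius $\rho$ about $b$.

Fix $t\in(0,1)$, and call an estimate *accurate* if its absolute error is at most $t$. By (2.1) and assumption 2, there is $k_1$ such that at every iteration $k\ge k_1$ the estimates with $j\in N_k\cup\Lambda^k\cup\{k\}$ are accurate. From $k_1$ on, an accurate estimate stays accurate, since it is either kept or replaced by a fresh one.

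*Two close columns.* Infinitely many $k\ge k_1$ have $\delta_k\le t$, and the vectors $(Ax^{k+1}/\rho,\,F(x^{k+1}))$ lie in a bounded set. By the pigeonhole principle, two such indices $i<k$ give vectors within distance $t$. With $j=i+1\le k$, we get

$$\|Ax^{k+1}-Ax^j\|\le t\rho,\qquad F_k^j\le F(x^j)+t\le F(x^{k+1})+2t. \tag{2.4}$$

Here $Q_k^j$ is accurate because $Q_j^j$ was.

*Cancelling the prices.* By (2.4), some $\tilde x\in S$ satisfies $A\tilde x=b+(Ax^{k+1}-Ax^j)/t$. The point $y=(1-t)x^*+t\tilde x\in S$ then has

$$Ay=b+Ax^{k+1}-Ax^j,\qquad F(y)\le F^*+Mt.$$

Add (2.2) and (2.3) for this $j$ and $y$. The terms in $\pi^k$ cancel, leaving

$$z_k\le F(y)+\big(F_k^j-F(x^{k+1})\big)+\delta_k\le F^*+(M+3)t. \tag{2.5}$$

*All later iterations.* Let $n\ge k$. The weights $\lambda^k$, padded with zeros, are feasible in master $n$. The estimates indexed by $\Lambda^k$ are accurate at both iterations, so $z_n\le z_k+2t$. Convexity and the accuracy of the estimates indexed by $\Lambda^n$ now give

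$$F^*\le F(\bar x^n)\le\sum_{s\in\Lambda^n}\lambda_s^nF(x^s)\le z_n+t\le F^*+(M+6)t. \tag{2.6}$$

Since $t$ is arbitrary, $F(\bar x^n)\to F^*$. Accumulation points are optimal because $X$ is closed and $F$ is continuous. ∎

The remainder of this section compares the assumptions with those printed in [5]. It is not needed for the proof.

**Assumption 1.** The statement in [5] has $k_0=m_1$, although a convex hull with interior in $R^{m_1}$ needs at least $m_1+1$ points. We therefore allow any $k_0$. In [5] the initial columns surround $b$ in order to bound the prices. Here they need only make the first master feasible.

**Assumption 2 and consistency.** Assumption 2 is that of [5]. Condition (2.1) is the form of consistency that both precision rules of [5] postulate as the precision increases; see, for instance, its formula (2.16). The proof in [5] also relies on old estimates remaining accurate. Its inequality (2.11) uses the current estimate at an old grid point that may be inactive.

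Some such condition is unavoidable, and convergence in probability in (2.1) would not suffice. Take

$$S=[-1,1]\times[0,1],\qquad Ax=x_1,\qquad b=0,\qquad c=(0,1),\qquad Q\equiv0,$$

with initial points $(\pm1,1)$. Let $J$ contain one uniformly chosen integer from each interval $[4^r,2\cdot4^r)$, $r\ge1$. For $k\ge3$, let $x^k=(0,0)$ if $k\in J$, and $x^k=(0,1)$ otherwise. Make all estimates exact, except that each $j\in J$ is re-estimated once, at iteration $j+1$, with value $2$.

The spoiled columns are never active, so assumption 2 holds. The price $\pi^k=0$ is always optimal, and with it $\delta_k=0$ whenever $k+1\in J$. Thus assumptions 1–3 hold, and the maximum in (2.1) tends to zero in probability. Yet $F(\bar x^k)=1$ for every $k\notin J$, while $F^*=0$.

Theorem 1 does remain true if (2.1) is replaced by pointwise consistency, meaning that $Q_k^j\to Q(x^j)$ a.s. for each fixed $j$. Indeed, the pigeonhole principle gives infinitely many indices whose vectors are pairwise within $t$. Choose $i$ among them, and then $k>i$ among them so large that $Q_k^{i+1}$ is accurate. This gives (2.4) and (2.5). The finitely many estimates indexed by $\Lambda^k$ are accurate at iteration $k$ by assumption 2, and at all large iterations $n$ by consistency. Hence (2.6) holds for all large $n$.

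**Assumption 3.** This is the subsequence condition imposed in Step 4 of [5] and used in its proof. The displayed hypothesis there has $\inf_{i\le r}$ where $\inf_{i\ge r}$ is meant.

## 3. EXTENSION

The same argument proves the version with inequality constraints, Theorem 1a of [5]. Consider

$$\text{minimize } F(x)=E f(x,w)\quad\text{subject to } p(x)\le0,\ x\in S, \tag{3.1}$$

where $p=(p_1,\dots,p_{m_1})$. In the algorithm, take $c=0$ and $Q=F$. Replace the master constraint $\sum_j\lambda_jAx^j=b$ by $\sum_j\lambda_jp(x^j)\le0$, whose prices satisfy $\pi^k\le0$. Step 1 chooses points that make the first master feasible. In Step 4, $\delta_k$ is the error in minimizing $F(x)-\langle\pi^k,p(x)\rangle$ over $S$.

**Theorem 1a.** *Let $S$ be compact and convex, and let $F$ and the components of $p$ be convex and continuous on $S$. Suppose that $p(\tilde x)<0$ for some $\tilde x\in S$, and that (2.1) and assumptions 2 and 3 of Theorem 1 hold. Then, almost surely, $F(\bar x^k)$ tends to the optimal value of (3.1) and every accumulation point of $(\bar x^k)$ solves (3.1).*

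**Proof.** Choose $\rho>0$ so that every component of $p(\tilde x)$ is at most $-\rho$. Define $x^*,F^*,M,t,k_1$ as before, now for (3.1). The pigeonhole argument gives $j\le k$ with $\delta_k\le t$ and with (2.4) holding for $p(x)$ in place of $Ax$. Put $y=(1-t)x^*+t\tilde x$. Adding the master and subproblem inequalities gives

$$z_k\le F(y)+\big(F_k^j-F(x^{k+1})\big)+\delta_k+\langle\pi^k,\ p(x^{k+1})-p(x^j)-p(y)\rangle.$$

Every component of $p(y)$ is at most $-t\rho$, so $p(x^{k+1})-p(x^j)-p(y)\ge0$. Since $\pi^k\le0$, the last term is nonpositive and (2.5) follows. Each $\bar x^n$ is feasible by convexity of $p$, and the feasible set is closed. The last paragraph of the proof of Theorem 1 therefore applies unchanged. ∎

The additional condition placed on the initial points in Theorem 1a of [5] is not needed.

## REFERENCES

[1] Bertsekas, D.P. and H. Yu, "A unifying polyhedral approximation framework for convex optimization," *SIAM Journal on Optimization* **21** (2011) 333–360.

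[2] Cheney, E.W. and A.A. Goldstein, "Newton's method for convex programming and Tchebycheff approximation," *Numerische Mathematik* **1** (1959) 253–268.

[3] Dantzig, G.B., *Linear Programming and Extensions*, Princeton University Press (1963).

[4] Gaivoronski, A., V. Messina and A. Sciomachen, "A statistical generalized programming algorithm for stochastic optimization problems," *Annals of Operations Research* **58** (1995), doi:10.1007/BF02038859.

[5] Gaivoronski, A.A. and J.L. Nazareth, "Combining generalized programming and sampling techniques for stochastic programs with recourse," IIASA Working Paper WP-86-044 (1986).

[6] Kelley, J.E., "The cutting-plane method for solving convex programs," *Journal of the Society for Industrial and Applied Mathematics* **8** (1960) 703–712.

[7] Magnanti, T.L., J.F. Shapiro and M.H. Wagner, "Generalized linear programming solves the dual," *Management Science* **22** (1976) 1195–1203.

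[8] Shapiro, J.F., *Mathematical Programming: Structures and Algorithms*, John Wiley, New York (1979).
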